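\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\rank}{rank}

\title[Measurement Bounds for Restricted Coherence]{Measurement Bounds for Restricted Coherence with Applications to Structured Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many measurements are needed before restricted coherences can guarantee the recovery of vectors with $k_n$ nonzero entries in the $n$th of several disjoint index sets of sizes $N_n$. The answer is $\sum_n\min\{N_n,k_n^2\log N_n\}$, up to factors polylogarithmic in the largest $k_n$ and independent of the number of sets. The main step is a direct sum version of Alon's rank bound for perturbed identity matrices, proved with permanents. For sets of moderate size we find the exact asymptotic constant, and measuring each set separately is asymptotically optimal. In general it is not: arbitrarily many suitably chosen sets can be measured together for a constant multiple of the cost of one.
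\end{abstract}

\maketitle

\section{Introduction}
Coherence gives the most easily verified guarantees in sparse recovery. If the coherence of a sensing matrix is below a constant multiple of $1/k$, then every $k$-sparse vector is recovered by basis pursuit \cite{DE} and by iterative hard thresholding (IHT) \cite{BD,Wang}. The price of this convenience is known as the square-root bottleneck. By the bounds of Welch \cite{Welch} and Alon \cite{Alon}, such a matrix with $N\ge k^2$ columns has at least a constant times $k^2\log N/\log(3k)$ rows.

Often the support is known to be spread over disjoint index sets $S_1,\dots,S_L$, with $k_n$ nonzero entries among the $N_n$ indices of $S_n$. This model is also called sparsity in levels \cite{AHPR}. Donato and Levinson \cite{DL} analyzed a structured IHT algorithm for it by means of restricted coherences, which record the largest correlation within each set and between each pair of sets. Their aim was to have the largest local sparsity $k_{\max}$ take the place of the total sparsity $k$ in the condition on the coherence.

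They did not ask which matrices can meet their condition, and this suggests the following question. \emph{How many measurements does a restricted coherence guarantee cost? Must each set pay for its own square-root bottleneck, or can the sets share measurements?} The classical bounds do not settle this. For $L$ equal sets of sparsity $k/L$, they ask for about $k^2/L^2$ rows up to logarithms, while measuring each set separately uses about $k^2/L$.

We show that the cost is
\[
\sum_{n=1}^L\min\{N_n,\ k_n^2\log N_n\}
\]
up to a factor polylogarithmic in $k_{\max}$. When the sparsities are comparable, Alon's bounds for the individual sets add up, with the loss of an absolute constant only. When $1\ll k_n^2\ll N_n\le(3k_n)^4$, the cost is $(9+o(1))\sum_nk_n^2$, and block diagonal matrices attain it. One might therefore expect block diagonal matrices always to be optimal up to a constant. This is false. Two sets can use the same rows when one has the smaller value of $k_n$ and the other has the smaller value of $k_n\log N_n$. For sparsities up to $K$, the largest possible saving over block diagonal matrices is a factor between $\log K/(\log\log K)^2$ and $\log^2K$, up to constants.

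Several earlier works are closely related. Recovery conditions for two subdictionaries in terms of three coherence parameters appear in \cite{KDB,Studer}, and \cite{KDB} discusses the bottleneck through the Welch bound for the whole dictionary. In \cite{BBM}, a Welch bound is derived for matrices that are assumed to be block diagonal. Block coherence \cite{EKB} concerns a different model, in which few sets are active, and \cite{ABK} studies thresholding in levels through restricted isometries. Alon's theorem was recently extended to perturbed triangular matrices \cite{Milo}. As noted there, the logarithmic gap between Alon's bound and the random construction remains open, and our general bounds inherit this gap. Symmetric tensor powers underlie the higher Welch bounds \cite{Welch,DHC} and Alon's proof. Our new step is to symmetrize across the sets, which replaces powers of inner products by permanents. We know of no earlier direct sum version of Alon's bound.

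Section 2 recalls structured IHT and states the measurement problem. The lower bounds are proved in Section 3. Section 4 gives the cases in which they are sharp and applies them to the inverse source problem of \cite{DL}. Section 5 constructs matrices that share measurements, and Section 6 lists what remains open.

\section{Background and the Measurement Problem}
Every sensing matrix $A\in\mathbb C^{M\times N}$ has columns $A_j$ of unit $\ell_2$ norm. We write $\langle u,v\rangle=u^*v$, use $\|\cdot\|$ for the spectral norm, and use $\preceq$ for the positive semidefinite order. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The sets $S_1,\dots,S_L$ partition $\{1,\dots,N\}$, the sparsities $k_n$ are positive integers, and $N_n=|S_n|\ge2k_n$. A vector $x$ is \emph{structured sparse} if each restriction $x_{S_n}$ has at most $k_n$ nonzero entries.

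\subsection{Structured IHT and Restricted Coherence}
Given data $b$, the structured IHT algorithm iterates
\[
x^{(t+1)}=\mathcal H\big(x^{(t)}+A^*(b-Ax^{(t)})\big),
\]
where $\mathcal H$ keeps $k_n$ entries of largest modulus in each $S_n$ and sets the others to zero. The restricted coherences of $A$ are
\[
\mu_{nm}=\max\{|\langle A_i,A_j\rangle| : i\in S_n,\ j\in S_m,\ i\ne j\}.
\]

\begin{theorem}\label{thm:DL}
(Adapted from Lemmas 3.4 and 3.5 in \cite{DL})
Let $b=Ax^*$ with $x^*$ structured sparse, and let $e_n^{(t)}=\|x^{(t)}_{S_n}-x^*_{S_n}\|_1$. Then
\[
e_n^{(t+1)}\le 3k_n\sum_{m=1}^L\mu_{nm}e_m^{(t)}.
\]
\end{theorem}

Donato and Levinson deduce linear convergence when
\begin{equation}\label{eq:DL}
\rho+(L-1)\tilde\rho<1,\qquad \rho=\max_n3k_n\mu_{nn},\qquad \tilde\rho=\max_{n\ne m}3k_n\mu_{nm}.
\end{equation}

\subsection{The Measurement Problem}
We want lower bounds that do not depend on the particular form of \eqref{eq:DL}, so we work with a spectral quantity.

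\begin{definition}
Let $B$ be the $L\times L$ matrix with entries $B_{nm}=\sqrt{k_nk_m}\,\mu_{nm}$, and let $\theta(A)=\|B\|$.
\end{definition}

The next elementary proposition shows that, up to a constant, $\theta(A)$ decides whether the restricted coherences guarantee anything. For $L=2$, finer uniqueness conditions of this kind are given in \cite{KDB,Studer}.

\begin{proposition}\label{prop:theta}
\begin{enumerate}[(a)]
\item Condition \eqref{eq:DL} implies $\theta(A)<1/3$. If $\theta(A)<1/3$, then structured IHT with data $Ax^*$ converges linearly to $x^*$ for every structured sparse $x^*$.
\item If $\theta(A)\ge1$, then some sensing matrix whose restricted coherences are at most those of $A$ maps two distinct structured sparse vectors to the same data.
\end{enumerate}
\end{proposition}

\begin{proof}
The matrices $(k_n\mu_{nm})$ and $(\mu_{nm}k_m)$ are similar to $B$, so both have spectral radius $\theta(A)$. The row sums of $(3k_n\mu_{nm})$ are at most $\rho+(L-1)\tilde\rho$. Together with Theorem \ref{thm:DL}, this proves (a).

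For (b), choose $T_n\subseteq S_n$ with $|T_n|=2k_n$. Let $E_{ij}=\mu_{nm}$ for distinct $i\in T_n$ and $j\in T_m$, and let all other entries of the $N\times N$ matrix $E$ vanish. On vectors that are constant on each $T_n$ and zero elsewhere, $E$ acts as the matrix $(\mu_{nm}(2k_m-\delta_{nm}))$, which dominates $(\mu_{nm}k_m)$ entrywise. The largest eigenvalue $\lambda$ of $E$ is therefore at least $1$. Hence $I-E/\lambda$ is the Gram matrix of unit vectors with restricted coherences at most $\mu_{nm}$. It has a nonzero null vector supported on $\bigcup_nT_n$, and such a vector is a difference of two structured sparse vectors.
\end{proof}

\begin{definition}
Let $M^*=M^*(\mathbf k,\mathbf N)$ be the least number of rows of a sensing matrix with $\theta(A)<1/3$. Let $M^\oplus=\sum_nM^*(k_n,N_n)$ be the sum of these numbers for the sets taken one at a time.
\end{definition}

Thus $M^\oplus$ is the cost of the best block diagonal matrix. That matrix has $\tilde\rho=0$ and satisfies \eqref{eq:DL}. The least number of rows compatible with the original condition \eqref{eq:DL} consequently lies between $M^*$ and $M^\oplus$.

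\section{Analysis of the Number of Measurements}
For one set, the following is known. The lower bound is due to Welch and Alon. The upper bound comes from the identity matrix and from random sign vectors.

\begin{theorem}\label{thm:one}
(Adapted from \cite{Alon,Welch}; see also \cite{NNW})
For $L=1$,
\[
c\min\Big\{N,\frac{k^2\log N}{\log(3k)}\Big\}\le M^*(k,N)\le C\min\{N,k^2\log N\}.
\]
\end{theorem}

Our main theorem adds these lower bounds over the sets.

\begin{theorem}\label{thm:main}
Let $A\in\mathbb C^{M\times N}$ satisfy $\theta(A)\le\theta$, where $\theta>0$ and $\kappa_n:=k_n/\theta\ge2$ for all $n$. Define
\[
q_n=\frac{\log N_n}{\log\kappa_n},\qquad D=\min\Big\{\frac{k_{\max}}{k_{\min}},\ \max_nq_n\Big\}.
\]
Then
\begin{equation}\label{eq:main}
M\ge\frac{c}{\log(2+D)}\sum_{n=1}^L\min\{N_n,\kappa_n^2q_n\}.
\end{equation}
\end{theorem}

The proof uses three lemmas. In all of them, $\kappa_1,\dots,\kappa_L$ are any positive numbers such that
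\begin{equation}\label{eq:hyp}
\big\|\big(\sqrt{\kappa_n\kappa_m}\,\mu_{nm}\big)_{n,m}\big\|\le1.
\end{equation}
The entries of this matrix are nonnegative. Thus \eqref{eq:hyp} persists if we delete columns of $A$, delete entire sets, or decrease the $\kappa_n$. It also implies
\begin{equation}\label{eq:rows}
\sum_m\kappa_n\kappa_m\mu_{nm}^2\le1\qquad\text{for each }n.
\end{equation}
Let $\Sigma_n=N_n^{-1}\sum_{j\in S_n}A_jA_j^*$. Then
\begin{equation}\label{eq:sigma}
\tr\Sigma_n=1,\qquad \tr(\Sigma_n\Sigma_m)\le\mu_{nm}^2+\delta_{nm}/N_n.
\end{equation}
We will repeatedly use the inequality $(\tr X)^2\le\rank X\cdot\tr X^2$ for Hermitian $X$. The first lemma is a weighted form of Welch's argument.

\begin{lemma}\label{lem:welch}
Under \eqref{eq:hyp},
\begin{equation}\label{eq:welch}
M\ge\sum_{n=1}^L\Big(\frac1{N_n}+\frac1{\kappa_n^2}\Big)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
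Let $u_n$ be the $n$th term of the sum and let $X=\sum_nu_n\Sigma_n$. We have
\[
u_nu_m\le\frac{\kappa_n\kappa_m}{2}\Big(\frac{u_n^2}{\kappa_n^2}+\frac{u_m^2}{\kappa_m^2}\Big),
\]
so \eqref{eq:sigma} and \eqref{eq:rows} give
\[
\tr X^2\le\sum_n\frac{u_n^2}{N_n}+\sum_{n,m}u_nu_m\mu_{nm}^2
\le\sum_nu_n^2\Big(\frac1{N_n}+\frac1{\kappa_n^2}\Big)=\tr X.
\]
Therefore $M\ge(\tr X)^2/\tr X^2\ge\tr X=\sum_nu_n$.
\end{proof}

The right side of \eqref{eq:welch} stays bounded as the sets grow. To detect the factors $\log N_n$, we choose one column from every set and multiply powers of these columns in the symmetric algebra.

\begin{lemma}\label{lem:perm}
Assume \eqref{eq:hyp}. Let $p_1,\dots,p_L$ be positive integers with sum $Q$. Let $P$ be an orthogonal projection of rank $d$ such that $\|PA_j\|_2^2\ge\eta>0$ for all $j$. Then
\begin{equation}\label{eq:perm}
\eta^{2Q}\le\binom{d+Q-1}{Q}\prod_{n=1}^L\kappa_n^{-2p_n}\Big(1+\frac{(1+\kappa_n)^{2p_n}}{N_n}\Big).
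\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $(\mathbb C^M)^{\otimes Q}$ onto the symmetric tensors. For $J=(j_1,\dots,j_L)\in S_1\times\dots\times S_L$, set
\[
\psi_J=\psi_J(A)=\Big(\frac{Q!}{\prod_np_n!}\Big)^{1/2}\,\Pi\big(A_{j_1}^{\otimes p_1}\otimes\dots\otimes A_{j_L}^{\otimes p_L}\big).
\]
Let $G=A^*A$. Write $G[J,J']$ for the $Q\times Q$ matrix formed from $G$ by taking row $j_n$ exactly $p_n$ times and column $j'_m$ exactly $p_m$ times. Since $\Pi$ averages over all permutations of the factors,
\begin{equation}\label{eq:coef}
\langle\psi_J,\psi_{J'}\rangle=\frac{\per G[J,J']}{\prod_np_n!}
=\big[z_1^{p_1}\cdots z_L^{p_L}\big]\prod_{n=1}^L\Big(\sum_{m=1}^LG_{j_nj'_m}z_m\Big)^{p_n},
\end{equation}
where the brackets extract a coefficient. For the second equality, note that the coefficient is a sum over maps from the $Q$ rows to $\{1,\dots,L\}$ that take each value $m$ exactly $p_m$ times. Each such map accounts for $\prod_mp_m!$ equal terms of the permanent.

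We first bound \eqref{eq:coef} from above. After a permutation, the matrix in \eqref{eq:hyp} is a direct sum of irreducible blocks and $1\times1$ blocks. Concatenate their Perron vectors and multiply the $n$th entry by $\sqrt{\kappa_n}$. This gives a strictly positive vector $v$ with
\[
\sum_m\mu_{nm}v_m\le v_n/\kappa_n\qquad\text{for all }n.
\]
Consequently $\sum_m|G_{j_nj'_m}|v_m\le v_n(\kappa_n^{-1}+\mathbf 1_{j_n=j'_n})$. Now replace each entry of $G$ in \eqref{eq:coef} by its modulus. The resulting polynomial has nonnegative coefficients, so at $z=v$ any one of its terms is at most its full value. Dividing by $\prod_nv_n^{p_n}$, we obtain
\[
|\langle\psi_J,\psi_{J'}\rangle|\le\prod_{n=1}^L\big(\kappa_n^{-1}+\mathbf 1_{j_n=j'_n}\big)^{p_n}.
\]
If $J$ and $J'$ are independent and uniform, the events $j_n=j'_n$ are independent and have probabilities $1/N_n$. Hence
\begin{equation}\label{eq:upper}
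\mathbb E\,|\langle\psi_J,\psi_{J'}\rangle|^2\le\prod_{n=1}^L\kappa_n^{-2p_n}\Big(1+\frac{(1+\kappa_n)^{2p_n}}{N_n}\Big).
\end{equation}

For the lower bound we use Lieb's inequality \cite{Lieb}: the permanent of a positive semidefinite block matrix is at least the product of the permanents of its diagonal blocks. The operator $\Pi_P=P^{\otimes Q}\Pi$ is an orthogonal projection of rank $\binom{d+Q-1}{Q}$, and $\Pi_P\psi_J=\psi_J(PA)$. The $n$th diagonal block of $(A^*PA)[J,J]$ is constant and has permanent $p_n!\,\|PA_{j_n}\|_2^{2p_n}$. Thus $\|\Pi_P\psi_J\|_2^2\ge\eta^Q$. With $Y=\mathbb E\,\psi_J\psi_J^*$, the Cauchy--Schwarz inequality gives
\[
\eta^{2Q}\le\big(\tr(\Pi_PY)\big)^2\le\rank\Pi_P\cdot\tr Y^2.
\]
Since $\tr Y^2$ is the left side of \eqref{eq:upper}, the lemma follows.
\end{proof}

The third lemma extracts the direct sum bound for equal sparsities, in a form that can be combined across different sparsities.

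\begin{lemma}\label{lem:equal}
Assume \eqref{eq:hyp} with $\kappa_n=\kappa\ge2$ for all $n$. Let $p_n$ be positive integers with $N_n\ge\kappa^{4p_n}$, and let $X=\kappa^2\sum_np_n\Sigma_n$. Then there is a matrix $R$ with
\[
0\preceq R\preceq I,\qquad R\preceq X,\qquad \tr R\ge\tfrac1{55}\tr X.
\]
\end{lemma}

\begin{proof}
Obtain $R$ from $X$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,1\}$. Let $P$ be the spectral projection of $X$ for the eigenvalues $\lambda\ge1$, and let $d=\rank P$. Then
\begin{equation}\label{eq:trR}
\tr R=d+\kappa^2\sum_np_n\tr\big((I-P)\Sigma_n\big).
\end{equation}
Call $n$ \emph{captured} if $\tr((I-P)\Sigma_n)\le1/40$. Every other $n$ contributes at least $\kappa^2p_n/40$ to \eqref{eq:trR}. It is therefore enough to show that $d\ge\kappa^2Q/55$, where $Q$ is the sum of $p_n$ over the captured sets. We may assume $Q>0$.

By Markov's inequality, at least three quarters of the columns of a captured set satisfy $\|PA_j\|_2^2\ge9/10$. Since $(1+\kappa)^2\le\frac9{16}\kappa^4$, there are at least $(1+\kappa)^{2p_n}$ such columns. Apply Lemma \ref{lem:perm} to these columns of the captured sets. It gives $0.81^Q\le\binom{d+Q}{Q}(2/\kappa^2)^Q$, and so
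\begin{equation}\label{eq:binom}
\binom{d+Q}{Q}\ge(0.4\,\kappa^2)^Q.
\end{equation}
Put $\xi=d/Q$ and $\varphi(\xi)=(1+\xi)(1+1/\xi)^\xi$. The left side of \eqref{eq:binom} is at most $(d+Q)^{d+Q}/(d^dQ^Q)=\varphi(\xi)^Q$. Thus $\varphi(\xi)\ge0.4\,\kappa^2\ge1.6$. The function $\varphi$ is increasing and $\varphi(1/7)<1.54$, so $\xi>1/7$. It follows that $0.4\,\kappa^2\le e(1+\xi)\le8e\xi$, which gives $\xi\ge\kappa^2/55$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The numbers $\kappa_n=k_n/\theta$ satisfy \eqref{eq:hyp}. Write $f_n=\min\{N_n,\kappa_n^2q_n\}$. If $q_n<4$, then $f_n$ is at most $8$ times the $n$th term of \eqref{eq:welch}. These sets contribute at most $8M$ to $\sum_nf_n$. Deleting them does not increase $D$, so we may assume that $q_n\ge4$ for all $n$.

For $s\ge1$, let $\mathcal C_s=\{n:2^s\le\kappa_n<2^{s+1}\}$. For $n\in\mathcal C_s$, put
\[
p_n=\lfloor q_n/4\rfloor,\qquad w_n=4^sp_n\ge f_n/32.
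\]
Let $X_s=\sum_{n\in\mathcal C_s}w_n\Sigma_n$ and $W_s=\tr X_s$. Lemma \ref{lem:equal}, applied to the class $\mathcal C_s$ with $\kappa=2^s$, gives $R_s$ with $0\preceq R_s\preceq I$, $R_s\preceq X_s$ and $\tr R_s\ge W_s/55$. In particular $W_s\le55M$. Counting the nonempty classes, we get
\begin{equation}\label{eq:first}
\sum_sW_s\le55M\big(2+\log_2(k_{\max}/k_{\min})\big).
\end{equation}

For a second estimate, let $h=\lceil\log_2\max_nq_n\rceil$. Choose a residue class $\mathcal S$ modulo $h$ such that
\[
W:=\sum_{s\in\mathcal S}W_s\ge\frac1h\sum_sW_s.
\]
Suppose $s<s'$ lie in $\mathcal S$, with $n\in\mathcal C_s$ and $m\in\mathcal C_{s'}$. Then $2^sp_n\le2^{s+h}\le\kappa_m$, so $w_n\le\kappa_n\kappa_m$. Since $\tr(R_sR_{s'})\le\tr(X_sX_{s'})$, it follows from \eqref{eq:sigma} and \eqref{eq:rows} that
\[
\sum_{\substack{s,s'\in\mathcal S\\ s<s'}}\tr(R_sR_{s'})
\le\sum_{s'\in\mathcal S}\sum_{m\in\mathcal C_{s'}}w_m\sum_n\kappa_n\kappa_m\mu_{nm}^2\le W.
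\]
Also $\tr R_s^2\le\tr R_s\le W_s$. Thus $R=\sum_{s\in\mathcal S}R_s$ satisfies $\tr R\ge W/55$ and $\tr R^2\le3W$. Hence $M\ge W/(3\cdot55^2)$, and
\begin{equation}\label{eq:second}
\sum_sW_s\le3\cdot55^2\,hM.
\end{equation}
The better of \eqref{eq:first} and \eqref{eq:second} gives $\sum_nf_n\le CM\log(2+D)$.
\end{proof}

Taking $\theta=1/3$ and using the upper bound of Theorem \ref{thm:one} for each set, we arrive at the general answer to our question.

\begin{corollary}\label{cor:main}
With $D$ as in Theorem \ref{thm:main} for $\theta=1/3$,
\[
\frac{c}{\log(2+D)}\sum_n\min\Big\{N_n,\frac{k_n^2\log N_n}{\log(3k_n)}\Big\}
\le M^*\le M^\oplus\le C\sum_n\min\{N_n,k_n^2\log N_n\}.
\]
In particular, $M^\oplus\le C\log^2(3k_{\max})\,M^*$.
\end{corollary}

The lower bound is not special to structured IHT. By Proposition \ref{prop:theta}(b), any guarantee for all structured sparse vectors that uses only upper bounds on the restricted coherences requires $\theta(A)<1$. If all $k_n\ge2$, Theorem \ref{thm:main} then applies with $\theta=1$.

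Alon's theorem holds for matrices that need not be Gram matrices, and so does its direct sum version.

\begin{corollary}\label{cor:rank}
Let $G$ be a complex $N\times N$ matrix with unit diagonal. Suppose $|G_{ij}|\le\nu_{nm}$ for distinct $i\in S_n$ and $j\in S_m$, where $(\nu_{nm})$ is symmetric and has norm at most $\varepsilon\in(0,1/2]$. If $N_n\ge\varepsilon^{-4}$ for all $n$, then
\[
\rank G\ge\frac1{880}\sum_{n=1}^L\frac{\log N_n}{\varepsilon^2\log(1/\varepsilon)}.
\]
\end{corollary}

\begin{proof}
The matrix $H=(G+G^*)/2$ satisfies the same hypotheses and has rank $d\le2\rank G$. Write $H=U^*V$, where $U$ and $V$ have $d$ rows. Let $\kappa=1/\varepsilon$, $p_n=\lfloor\log N_n/(4\log\kappa)\rfloor$ and $Q=\sum_np_n$. The Hermitian matrix
\[
\Gamma_{JJ'}=\langle\psi_J(U),\psi_{J'}(V)\rangle=\frac{\per H[J,J']}{\prod_np_n!}
\]
has rank at most $\binom{d+Q-1}{Q}$. The proof of \eqref{eq:upper} used only entrywise bounds, so the mean of $|\Gamma_{JJ'}|^2$ is at most $(2/\kappa^2)^Q$.

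Each $L\times L$ matrix $(H_{j_nj_m})$ is within $\varepsilon$ of the identity in norm. Hence $H[J,J]$ is positive semidefinite, and $\Gamma_{JJ}\ge1$ by Lieb's inequality. The trace inequality now gives $\rank\Gamma\ge(\kappa^2/2)^Q$. This implies \eqref{eq:binom}, and therefore $d\ge\kappa^2Q/55$. Finally, $p_n\ge\log N_n/(8\log\kappa)$.
\end{proof}

\section{Examples}

\subsection{Cases Where the Bounds Are Sharp}
Lemma \ref{lem:welch} can hold with equality. Let $S_1$ index the standard basis of $\mathbb C^M$ and let $S_2$ index the Fourier basis. Then $\theta(A)=\sqrt{k_1k_2/M}$. With $\kappa_n=k_n/\theta(A)$, the two terms of \eqref{eq:welch} are $Mk_1/(k_1+k_2)$ and $Mk_2/(k_1+k_2)$, and their sum is $M$.

The logarithmic gaps in Corollary \ref{cor:main} also disappear in the following cases. Both statements are uniform in $L$.

\begin{corollary}\label{cor:sharp}
\begin{enumerate}[(a)]
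\item Fix a positive integer $a$, and suppose that each set satisfies $k_n\le a$ or $N_n\le(3k_n)^a$. Then $M^*$ and $M^\oplus$ both equal
\[
\sum_n\min\Big\{N_n,\frac{k_n^2\log N_n}{\log(3k_n)}\Big\}
\]
up to factors that depend only on $a$.
\item Suppose that $k_{\min}\to\infty$, that $\min_nN_n/k_n^2\to\infty$, and that $N_n\le(3k_n)^4$ for all $n$. Then $M^*$ and $M^\oplus$ both equal $(9+o(1))\sum_nk_n^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), split the sets into two families according to which alternative holds. Each family has $D\le a$, so Corollary \ref{cor:main} gives the lower bound. For a set with $k_n\le a$, the upper bound is in Theorem \ref{thm:one}. For any other set, take a prime $p$ with $3ak_n<p\le6ak_n$. As in \cite{DeVore}, the normalized indicators of the graphs of the polynomials of degree at most $a$ over $\mathbb F_p$ are $p^{a+1}\ge N_n$ vectors in $\mathbb R^{p^2}$ with coherence at most $a/p<1/(3k_n)$. Thus $M^*(k_n,N_n)\le\min\{N_n,36a^2k_n^2\}$. This suffices, because $N_n\ge2k_n$ implies $\log N_n\ge c\log(3k_n)$.

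For (b), the lower bound is \eqref{eq:welch} with $\kappa_n=3k_n$. For the upper bound, let $p$ be the least prime above $9k_n^2$, so that $p=(9+o(1))k_n^2$. The $p^2\ge N_n$ chirps
\[
\big(p^{-1/2}e^{2\pi i(ut^2+vt)/p}\big)_{t\in\mathbb F_p},\qquad u,v\in\mathbb F_p,
\]
have coherence $p^{-1/2}<1/(3k_n)$, by the evaluation of quadratic Gauss sums.
\end{proof}

\subsection{The Inverse Source Problem}
In \cite{DL}, the rows of $A$ correspond to detectors and the columns to candidate directions of plane waves. Suppose that $N>M$ directions are divided into $L$ equal sets, each containing $k/L$ sources. If $\theta(A)<1/3$, then \eqref{eq:welch} rearranges to
\[
k\le\frac13\sqrt{\frac{LMN}{N-M}}.
\]
The structure therefore raises the Welch limit on the number of sources by the factor $\sqrt L$. One experiment in \cite[Section 4.3]{DL} has $M=400$, $N=1000$ and $L=20$, for which the bound is $k<38.5$. No choice of frequency or detector positions lets the condition $\theta(A)<1/3$ cover two sources in every set. This limits the guarantee only, and the algorithm may succeed well beyond it.

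\section{Sharing Measurements Between Sets}

\subsection{A Construction with Overlapping Rows}
We now show that the factor $\log(2+D)$ in Theorem \ref{thm:main} reflects a real saving. For each set, define
\[
\ell_n=\log_2N_n,\qquad \alpha_n=\lceil\log_2k_n\rceil,\qquad \beta_n=\lceil\log_2(k_n\ell_n)\rceil.
\]

\begin{definition}
The sets $S_n$ and $S_m$ \emph{cross} if $(\alpha_n-\alpha_m)(\beta_n-\beta_m)<0$. A \emph{chain} is a family of sets no two of which cross. Let $\Lambda$ be the maximum of $\sum_nk_n^2\ell_n$ over all chains.
\end{definition}

If all sets have the same sparsity, or all have the same size, then they form one chain. At the other extreme, if $k_n=2^n$ and $\ell_n=4^{2L-n}$, then any two sets cross, and $\Lambda$ is the fraction $1/L$ of $\sum_nk_n^2\ell_n$.

\begin{theorem}\label{thm:chain}
For every $0<\theta\le1$ there is a real sensing matrix with $\theta(A)\le\theta$ and at most $C\theta^{-2}\Lambda$ rows. In particular, $M^*\le C\Lambda$.
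\end{theorem}

The rows are allocated by a weighted form of Mirsky's argument \cite{Mirsky}, and the columns are chosen by Gluskin's method \cite{Gluskin}. The latter rests on \v Sid\'ak's inequality \cite{Sidak}: the Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.

\begin{proof}
Let $T=\lceil(540/\theta)^2\rceil$ and $d_n=T2^{\alpha_n+\beta_n}\le4Tk_n^2\ell_n$. Number the sets so that $(\alpha_n,\beta_n)$ is lexicographically nondecreasing. For $n<m$, the sets then cross exactly when $\beta_n>\beta_m$, and in that case $\alpha_n<\alpha_m$.

\emph{The rows.} Let $t_m$ be the maximum of $\sum d_n$ over the chains whose largest index is $m$. Assign to $S_m$ the interval of rows $I_m=\{t_m-d_m+1,\dots,t_m\}$. At most $4T\Lambda$ rows are used. If $n<m$ and the two sets do not cross, then $m$ extends every chain with largest index $n$, so $t_m\ge t_n+d_m$. Thus sets that do not cross have disjoint intervals. This applies in particular to sets with equal $\alpha$ or equal $\beta$. Write $o_{nm}=|I_n\cap I_m|$.

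\emph{The columns.} We choose columns one at a time, starting with $S_L$ and ending with $S_1$. Each column of $S_m$ will be supported on $I_m$ and will have entries of modulus at most $6/\sqrt{d_m}$. To choose a column of $S_n$, let $g$ be a standard Gaussian vector supported on $I_n$, and impose the constraints
\[
|g_i|\le3\quad(i\in I_n),\qquad |\langle g,y\rangle|\le3\sqrt{\ell_m}\,\|y_{I_n}\|_2.
\]
Here $y$ runs over the columns already chosen in the sets $S_m$ with $m\ge n$ and $o_{nm}>0$.

A constraint of the first kind fails with probability at most $e^{-9/2}$. One of the second kind fails with probability at most $e^{-9\ell_m/2}\le N_m^{-6}$. Since $N_m\ge\max\{2,2^{\alpha_m}\}$, the failure probabilities from $S_m$ sum to at most $N_m^{-5}\le2^{-4-\alpha_m}$. For each value of $\alpha_m$, at most $d_n$ intervals meet $I_n$. All the failure probabilities therefore sum to at most $(e^{-9/2}+1/8)d_n\le0.14\,d_n$, and each is at most $1/2$. By \v Sid\'ak's inequality, all constraints hold with probability at least $e^{-0.28d_n}$. On the other hand, the Chernoff bound gives
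\[
\mathbb P\big(\|g\|_2^2\le d_n/4\big)\le(e^{3/4}/4)^{d_n/2}\le e^{-0.31d_n}.
\]
Some $g$ thus satisfies the constraints and has $\|g\|_2\ge\sqrt{d_n}/2$. We take $g/\|g\|_2$ as the new column. Its entries obey the required bound, and the finished matrix satisfies
\[
\mu_{nm}\le36\sqrt{\frac{\ell_mo_{nm}}{d_nd_m}}\qquad(n\le m).
\]

\emph{The norm of $B$.} Put $\gamma=36/\sqrt T$. Since $k_nk_m\ell_m\le2^{\alpha_n+\beta_m}$, for $n\le m$ we have
\begin{equation}\label{eq:Bnm}
B_{nm}^2\le\gamma^2\,2^{\alpha_n-\alpha_m}\frac{o_{nm}}{d_n}=\gamma^2\,2^{\beta_m-\beta_n}\frac{o_{nm}}{d_m}.
\end{equation}
The diagonal of $B$ has norm at most $\gamma$. Nonzero entries above the diagonal come from crossing pairs, so the strictly upper triangular part of $B$ is $\sum_{r\ge1}(U_r+V_r)$. Here $U_r$ keeps the entries with $d_n\ge d_m$ and $\alpha_m-\alpha_n=r$, and $V_r$ keeps those with $d_n<d_m$ and $\beta_n-\beta_m=r$.

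Along a row of $U_r$, the intervals $I_m$ are disjoint. By \eqref{eq:Bnm}, the row has squared norm at most $\gamma^22^{-r}$. Along a column of $U_r$, the intervals $I_n$ are disjoint and at least as long as $I_m$, so at most two entries are nonzero. Applying Cauchy--Schwarz in each row gives $\|U_r\|^2\le2\gamma^22^{-r}$. The second form of \eqref{eq:Bnm} gives the same bound for $V_r$, with rows and columns exchanged. Therefore
\[
\|B\|\le\gamma\Big(1+4\sqrt2\sum_{r\ge1}2^{-r/2}\Big)\le15\gamma\le\theta.\qedhere
\]
\end{proof}

\subsection{Comparison to Block Diagonal Matrices}
Theorem \ref{thm:chain} improves on block diagonal matrices with random blocks. Optimal blocks might be smaller than random ones by the logarithmic factor left open in Theorem \ref{thm:one}. The next result avoids this uncertainty by using optimal blocks, whatever their size may be.

\begin{theorem}\label{thm:share}
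For every sufficiently large integer $K$ there are $L\ge c\log K/(\log\log K)^2$ sets, with sparsities $k_n\le K$ and sizes $N_n$, such that
\[
M^*(\mathbf k,\mathbf N)\le32\min_nM^*(k_n,N_n).
\]
Consequently, with the supremum taken over all structures with $k_{\max}\le K$,
\[
\frac{c\log K}{(\log\log K)^2}\le\sup\frac{M^\oplus}{M^*}\le C\log^2K.
\]
\end{theorem}

\begin{proof}
The second statement follows from the first and Corollary \ref{cor:main}. Let $\mu(M,N)$ be the least coherence of $N$ unit vectors in $\mathbb C^M$. Put
\[
\lambda=\lceil\log_2K\rceil,\qquad i_0=\Big\lfloor\frac{\log K}{16\log\lambda}\Big\rfloor,\qquad j_0=\lceil\log_2\lambda\rceil.
\]
For $1\le i\le i_0$ and $0\le j\le j_0$, let $\ell_i=\lambda^{8i}$, $N_i=2^{\ell_i}$ and $M_j=16^jK$. Then $\lambda^8\le\ell_i\le\sqrt K$ and $M_j\le16\lambda^4K$. For large $K$,
\begin{equation}\label{eq:mu}
c\sqrt{\frac{\ell_i}{\lambda M_j}}\le\mu(M_j,N_i)\le2\sqrt{\frac{\ell_i}{M_j}}\le2K^{-1/4}.
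\end{equation}
The upper bound follows from Hoeffding's inequality for random sign vectors. For the lower bound, Lemma \ref{lem:welch} first gives $\mu(M_j,N_i)\ge(2M_j)^{-1/2}\ge1/K$. Now apply Theorem \ref{thm:main} with $L=1$, $k_1=1$ and $\theta=\mu(M_j,N_i)$. Since $N_i/M_j\to\infty$, the minimum in \eqref{eq:main} must be its second term.

\emph{Choice of the sets.} For each $i$ there is a $j\ge1$ with
\begin{equation}\label{eq:double}
\mu(M_{j-1},N_i)\ge2\mu(M_j,N_i).
\end{equation}
Otherwise $\mu(K,N_i)<2^{j_0}\mu(M_{j_0},N_i)\le(2/\lambda)\sqrt{\ell_i/K}$, which contradicts \eqref{eq:mu} for large $K$. Hence a single $j$ satisfies \eqref{eq:double} for all $i$ in a family $\mathcal I$ of size $L\ge i_0/j_0$. For $i\in\mathcal I$, write
\[
M=M_j,\qquad \mu_i=\mu(M,N_i),\qquad k_i=\lfloor1/(4\mu_i)\rfloor.
\]
For large $K$ we have $1/(6\mu_i)\le k_i\le K$ and $2k_i\le N_i$. By \eqref{eq:double}, $\mu(M/16,N_i)\ge1/(3k_i)$. Thus $M^*(k_i,N_i)>M/16$, and it remains to measure all these sets with $2M$ rows.

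\emph{Choice of the matrix.} For each $i\in\mathcal I$, take $N_i$ unit vectors in $\mathbb C^M$ with coherence $\mu_i$, and rotate them by an independent Haar unitary matrix. If $x$ and $y$ lie in different sets and $0\le t\le1$, then
\[
\mathbb P\big(|\langle x,y\rangle|^2>t\big)=(1-t)^{M-1}\le e^{-tM/2}.
\]
Mark a vector $x$ of set $i$ if $|\langle x,y\rangle|^2>4\ell_{i'}/M$ for some vector $y$ of a set $i'<i$. This happens with probability at most $\sum_{i'}2^{\ell_{i'}}e^{-2\ell_{i'}}\le i_02^{-\lambda^8}$. The expected sum over the sets of the marked fractions is at most $i_0^22^{-\lambda^8}<1/2$. For some choice of rotations we can therefore keep $N_i/2$ unmarked vectors in every set.

Place a copy of the kept vectors in each summand of $\mathbb C^M\oplus\mathbb C^M$. This restores the sizes $N_i$ and increases no restricted coherence. The resulting matrix has $B_{ii}\le1/4$. By \eqref{eq:mu}, $k_i\le C\sqrt{\lambda M/\ell_i}$, so for $i'<i$,
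\[
B_{ii'}^2\le k_ik_{i'}\frac{4\ell_{i'}}{M}\le C\lambda\sqrt{\frac{\ell_{i'}}{\ell_i}}=C\lambda^{1-4(i-i')}.
\]
Every row sum of $B$ is then at most $1/4+C\lambda^{-3/2}<1/3$, and hence $\theta(A)<1/3$.
\end{proof}

\section{Discussion and Future Works}
A restricted coherence guarantee costs the sum of the costs of the individual sets, up to a factor polylogarithmic in the largest sparsity. Theorem \ref{thm:share} shows that such a factor is unavoidable. It is absent for sets of bounded sparsity or polynomial size, where Corollary \ref{cor:sharp} determines the cost up to constants.

Two gaps remain. The first is the factor $\log(3k)$ in Theorem \ref{thm:one}, which is already present for one set and which we have not closed. The second is that we do not have a lower bound with the same shape as Theorem \ref{thm:chain}. It would be interesting to know whether $M^*\ge c\Lambda/\log(3k_{\max})$ whenever $N_n\ge(3k_n)^2$ for all $n$. Theorem \ref{thm:main} proves this when $D$ is bounded.

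The matrices of Section 5 can be taken with $\theta(A)<1/3$, which is enough for structured IHT to converge, but they need not satisfy \eqref{eq:DL}. We do not know whether block diagonal matrices are optimal up to a constant under that stronger condition. Nor do these matrices respect any physical constraints. It remains to be seen how closely plane wave measurements can approach the lower bounds.

\end{document}
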